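\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cyc}{\mathscr{C}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\db}{\bar\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\disteq}{\stackrel{d}{=}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ch}{ch}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\title{\Large\bfseries On cycles of random commutators and Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every nonconstant homogeneous holomorphic polynomial in independent standard complex Gaussian variables is distributed as a complex Gaussian variable with a random variance. This extends two identities of Dubach for traces of Ginibre matrices. It follows that, for any permutation $\tau$, the generating function of the number of cycles in the commutator of a uniform permutation with $K$ disjoint copies of $\tau$, suitably normalized and evaluated at a positive integer, is a moment sequence in $K$. When $\tau$ is a cycle, we identify the underlying random variable in terms of Wishart matrices.
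\end{abstract}

\section{Random permutations}\label{sec:rp}

\subsection{General introduction}

Let $\cyc(\pi)$ denote the number of cycles of a permutation $\pi$. Given $\tau\in\Sym_m$, we write $\tau^{\oplus K}\in\Sym_{Km}$ for the permutation that acts as $\tau$ on each of $K$ disjoint blocks of size $m$. With $\sigma$ uniform in $\Sym_{Km}$ and $[\sigma,\pi]=\sigma\pi\sigma^{-1}\pi^{-1}$, we set
\begin{equation}
\mu_K(\tau,t):=\frac{(Km)!}{K!}\ \E\left(t^{\cyc([\sigma,\tau^{\oplus K}])}\right),\qquad \mu_0(\tau,t):=1 .
\end{equation}
These polynomials are completely understood when $\tau$ is a transposition, and that case will be our model.

In what follows, $\gamma_a$ is a gamma variable of parameter $a$, and $\beta_{a,b}$ is a beta variable, with $\beta_{a,0}=1$. We write $\NN$ for a standard complex Gaussian variable, so that $|\NN|^2\disteq\gamma_1$, and $G,G_1,G_2,\dots$ for independent $N\times N$ matrices whose entries are i.i.d.\ copies of $\NN$. Distinct random factors on the same side of an identity in law are always independent.

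\begin{theorem}[Dubach \cite{Dubach}]\label{thm:model}
For all $K,N\geq1$,
\begin{equation}\label{eq:model1}
\mu_K\big((1,2),N\big)=\E\left((4\gamma_{N^2/2})^K\right).
\end{equation}
Moreover,
\begin{equation}\label{eq:model2}
\tr(G^2)\disteq\sqrt{4\gamma_{N^2/2}}\ \NN,
\qquad
\tr(G_1G_2)\disteq\sqrt{\gamma_{N^2}}\ \NN .
\end{equation}
\end{theorem}

In \cite{Dubach}, identity \eqref{eq:model1} comes from a feature specific to transpositions: the conjugates of $(1,2)^{\oplus K}$ are the Wick pairings of a \emph{real} Gaussian matrix. The identities \eqref{eq:model2} are found there by computing moments. Both exhibit a trace as a \emph{Gaussian mixture}, by which we mean a variable distributed as $\sqrt V\,\NN$ for some random $V\geq0$. The law of $V$ is then unique, since
\begin{equation}\label{eq:charfun}
\E\left(e^{2i\Re(\bar\xi\sqrt V\NN)}\right)=\E\left(e^{-|\xi|^2V}\right).
\end{equation}

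We ask what becomes of Theorem \ref{thm:model} when pairings are no longer available. Is $\mu_K(\tau,N)$ the $K$-th moment of a positive variable for every $\tau$? Is the trace of every word in $G_1,G_2,\dots$ a Gaussian mixture? Such traces are known to be asymptotically Gaussian \cite{DubachPeled}, but the question concerns fixed $N$. The answer is yes in both cases, and the reason is a general property of holomorphic polynomials.

The results are stated next, followed by a few elementary tools. The statements on general polynomials are proved in Section \ref{sec:gp}, and those on permutations and matrices in Section \ref{sec:rm}.

\subsection{Results}

If $\tau$ has cycles of lengths $C_1,C_2,\dots$, we write $p_\tau(G)=\prod_i\tr(G^{C_i})$, and $\mathrm{fix}(\tau)$ for its number of fixed points.

\begin{theorem}\label{thm:copies}
For any $\tau\in\Sym_m$ and any integer $N\geq1$, there is a random variable $Y$ with values in $[0,N^{\mathrm{fix}(\tau)}]$ such that
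\begin{equation}
V=m^m\,Y\prod_{i=0}^{m-2}\gamma_{(N^2+i)/m}
\end{equation}
satisfies $p_\tau(G)\disteq\sqrt V\,\NN$ and $\mu_K(\tau,N)=\E(V^K)$ for all $K\geq0$. Its moments are
\begin{equation}\label{eq:Ymoments}
\E\left(Y^K\right)=\binom{K+(N^2-1)/m}{K}\,
\frac{\E\big(N^{\cyc([\sigma,\tau^{\oplus K}])}\big)}{\E\big(N^{2\cyc(\sigma)}\big)},
\end{equation}
where $\sigma$ is uniform in $\Sym_{Km}$.
\end{theorem}

In particular, when $\tau$ has no fixed point, the right-hand side of \eqref{eq:Ymoments} is a completely monotone sequence in $K$. Identity \eqref{eq:model1} says that this sequence is constant when $\tau$ is a transposition.

For general $\tau$, our proof gives the existence of $V$ but no construction. For a cycle, we have an explicit one. Recall that the $n\times n$ complex Wishart matrix of real parameter $c>n-1$ has density proportional to $(\det W)^{c-n}e^{-\tr W}$ on positive definite Hermitian matrices.

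\begin{theorem}\label{thm:cycles}
Let $m,N\geq1$. For $1\leq k\leq\min(m,N)$, let $n_k$ be the number of integers in $[1,N]$ congruent to $k$ modulo $m$, and set
\[
X_k=\prod_{\substack{0\leq j\leq m-1\\ j\neq m-k}}W_{k,j}^{1/2},
\]
where the $W_{k,j}$ are independent $n_k\times n_k$ complex Wishart matrices with parameters $n_k-1+\frac{k+j}{m}$, multiplied in any fixed order. Then
\begin{equation}
V=m^m\sum_k\tr(X_kX_k^*)
\end{equation}
satisfies $\tr(G^m)\disteq\sqrt V\,\NN$ and $\mu_K\big((1,\dots,m),N\big)=\E(V^K)$ for all $K\geq0$.
\end{theorem}

Theorem \ref{thm:copies} is a special case of our main result. Polynomials are holomorphic unless stated otherwise, and $\|f\|_\infty$ is the maximum of $|f|$ on the unit sphere.

\begin{theorem}\label{thm:main}
Let $f\neq0$ be a homogeneous polynomial of degree $m\geq1$ on $\C^n$. Let $Z$ be a standard complex Gaussian vector, and let $U$ be uniform on the unit sphere of $\C^n$. There is a random variable $Y$ with values in $[0,\|f\|_\infty^2]$ such that
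\begin{equation}\label{eq:gauss}
f(Z)\disteq\Big(m^m\,Y\prod_{i=0}^{m-2}\gamma_{(n+i)/m}\Big)^{1/2}\,\NN ,
\end{equation}
or equivalently
\begin{equation}\label{eq:sphere}
|f(U)|^2\disteq\beta_{1,(n-1)/m}\,Y .
\end{equation}
\end{theorem}

This applies to the trace of any nonempty word in $G_1,G_2,\dots$ without adjoints. The two identities \eqref{eq:model2} are instances of \eqref{eq:gauss}, with $Y=1$ and $Y=1/4$. The next statement shows that \eqref{eq:sphere} is optimal and explains why these two examples are so simple.

\begin{proposition}\label{prop:sharp}
Let $n,m\geq1$.
\begin{enumerate}
\item[(i)] For any $b>(n-1)/m$, there is a homogeneous $f$ of degree $m$ on $\C^n$ such that $|f(U)|^2$ is not distributed as $\beta_{1,b}\,Y$ for any $Y\geq0$.
\item[(ii)] The variable $Y$ of Theorem \ref{thm:main} is constant if and only if $n=1$, or $m=1$, or $f(z)=z^t\Sigma z$ with $\Sigma$ a multiple of a symmetric unitary matrix.
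\end{enumerate}
\end{proposition}

Theorem \ref{thm:main} is deduced from a weighted version, in which each variable $z_i$ is assigned a positive integer degree $\omega_i$.

\begin{theorem}\label{thm:weighted}
Let $f,p,\Psi_1,\dots,\Psi_r$ be nonzero weighted homogeneous polynomials on $\C^n$ with
\[
\deg f=m\geq1,\qquad \deg p<m,\qquad 1\leq\deg\Psi_b\leq m .
\]
Assume that the origin is the only common zero of the $\Psi_b$. If $Z$ has density proportional to $|p|^2\exp(-\sum_b|\Psi_b|^2)$, then $f(Z)$ is a Gaussian mixture.
\end{theorem}

The choice $p=1$, $\Psi_b=z_b$ covers every nonconstant weighted homogeneous polynomial in standard complex Gaussian variables, since variables of degree larger than $m$ do not occur in $f$. An example is the coefficient of $u^m$ in $\exp(\sum_k\sqrt{\vartheta/k}\,Z_ku^k)$. Najnudel, Paquette \& Simm \cite{NPS} found a Gaussian mixture as its rescaled limit when $m\to\infty$, in a range of $\vartheta$. By Theorem \ref{thm:weighted}, it is exactly a Gaussian mixture for every $m\geq1$ and $\vartheta>0$. \medskip

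Let us compare these statements with earlier work. Exact formulas for the number of cycles in a product of two conjugacy classes are known when one class consists of long cycles \cite{Stanley,DubachMai}, and in some cases with two cycles \cite{Dubach,BaiChen}. The idea of treating many $m$-cycles through the block decomposition of \cite{DubachPowers} is suggested in \cite{Dubach}, and we follow it for Theorem \ref{thm:cycles}.

For general $f$, Theorem \ref{thm:main} implies that $|f(Z)|^2$ has a completely monotone density, that $f(Z)$ has a positive characteristic function, and that $\|f(Z)\|_q/\|\NN\|_q=\|\sqrt V\|_q$ is nondecreasing in $q>0$. The closest results we know are the following. That the density is nonincreasing can be deduced from Guan's concavity of minimal $L^2$ integrals \cite[Proposition 4.1]{Guan}. The comparison of an exponent $q\geq1$ with the exponent $2$ was proved by Galatan \cite{Galatan}, for the larger class of all Wiener chaoses; for even $q$ and holomorphic $f$ it follows from Bombieri's inequality \cite[Lemma 3.2]{Ghosh}. Finally, $\E|f(Z)|^{2s}/\Gamma(1+s)$ is a reduced Archimedean zeta function, whose largest pole was determined by Davis, L\H{o}rincz \& Yang \cite{DLY} using positivity on the lowest piece of a Hodge filtration. Theorem \ref{thm:main} shows that, for homogeneous $f$, this whole function is the Mellin transform of a positive measure. Our proof is inspired by the same positivity principle, but does not use Hodge modules.

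\subsection{First elementary facts}

We will use the classical identities
\begin{equation}\label{eq:betagamma}
\gamma_a\disteq\beta_{a,b}\,\gamma_{a+b},
\qquad
\gamma_a^{\,m}\disteq m^m\prod_{i=0}^{m-1}\gamma_{(a+i)/m},
\end{equation}
the second being Gauss's multiplication formula read on Mellin transforms.

\begin{fact}\label{fact:cancel}
If $X,X'\geq0$ and $\gamma_aX\disteq\gamma_aX'$, then $X\disteq X'$.
\end{fact}

\begin{proof}
The atoms at $0$ agree. Away from $0$, take logarithms and note that $\E(\gamma_a^{it})=\Gamma(a+it)/\Gamma(a)$ never vanishes.
\end{proof}

A product of three or more gamma variables is not determined by its moments. The following substitute will be enough.

\begin{fact}\label{fact:moments}
Suppose that each of $X$ and $X'$ is a product of $m$ gamma variables and of a bounded nonnegative variable, all independent. If $X$ and $X'$ have the same moments, then $X\disteq X'$.
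\end{fact}

\begin{proof}
By \eqref{eq:betagamma} we may raise all $2m$ parameters to a common value, moving the beta variables into the bounded factors. These factors then have the same moments, hence the same law.
\end{proof}

\begin{remark}
In Theorem \ref{thm:copies}, $N$ cannot be replaced by an arbitrary $t>0$. Take $\tau=(1,2,3)$. A commutator is even, so $\mu_2(\tau,t)$ and $\mu_4(\tau,t)$ are $O(t^2)$ as $t\to0$. The product of $(1,4,7)(2,5,8)(3,9,6)$ and $(1,2,3)(4,5,6)(7,8,9)$ is a $9$-cycle, so $\mu_3(\tau,t)$ has a nonzero linear term. Hence $\mu_2\mu_4<\mu_3^2$ for small $t$, which no moment sequence allows.
\end{remark}

\section{Gaussian polynomials}\label{sec:gp}

Everything in this section rests on one inequality for the Laguerre polynomials
\[
L_k(u)=\sum_{l=0}^k\binom kl\frac{(-u)^l}{l!}.
\]
Assign to each coordinate $w_i$ of $\C^d$ a \emph{charge} $\ch(w_i)\in\mathbb Z^e$, and extend charges additively to monomials. A nonzero polynomial has charge $\kappa$ if all its monomials do.

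\begin{proposition}\label{prop:key}
Let $h,\Phi_0,\Phi_1,\dots$ be finitely many nonzero polynomials on $\C^d$, each having a charge. Set $\varphi=\sum_b|\Phi_b|^2$, and assume that $e^{-\varphi}$ has finite moments of all orders. Let $k\geq0$ be such that, for any monomial $w^\nu$ and any integers $l_b\geq0$,
\begin{equation}\label{eq:H}
\ch(w^\nu)+k\ch(\Phi_0)=\ch(h)+\sum_bl_b\ch(\Phi_b)
\quad\Longrightarrow\quad \sum_bl_b\geq k .
\end{equation}
Then, with respect to Lebesgue measure,
\begin{equation}\label{eq:key}
\int_{\C^d}|h|^2\,L_k\big(|\Phi_0|^2\big)\,e^{-\varphi}\ \geq\ 0 .
\end{equation}
\end{proposition}

For $k=1$, condition \eqref{eq:H} makes $h\bar\Phi_0$ orthogonal to holomorphic functions, and \eqref{eq:key} follows from H\"ormander's $L^2$ estimate. For larger $k$, the idea is to regard $e^{-\varphi}$ as the metric on the lowest piece of a variation of Hodge structure of infinite rank, so that \eqref{eq:key} becomes a Hodge--Riemann inequality. The operators and K\"ahler identities below are those of Deligne and Simpson for such variations (see \cite{Zucker,Simpson}). We verify them directly, and no knowledge of that theory is needed.

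\subsection{Proof of Proposition \ref{prop:key}: a Hodge--Riemann inequality}

We introduce one indeterminate $y_b$ for each $\Phi_b$. A \emph{form} is a finite sum
\[
u=\sum_{l,I,J}u_{l,I,J}(w)\ y^l\,dw_I\wedge d\bar w_J ,
\]
where $l=(l_b)$ is a multi-index, $I,J\subset\{1,\dots,d\}$, and the coefficients are distributions. It is a \emph{test form} if they are smooth and compactly supported. The term indexed by $(l,I,J)$ has \emph{degree} $|I|+|J|$ and \emph{level} $|l|+d-|I|\geq0$. Each level contains finitely many indices. We use the inner product whose norm is
\[
\|u\|^2=\sum_{l,I,J}\Big(\prod_bl_b!\Big)\int|u_{l,I,J}|^2e^{-\varphi},
\]
and a star denotes the formal adjoint. The adjoint of multiplication by $y_b$ is $\partial/\partial y_b$.

Let $\eps_i,\bar\eps_i$ be exterior multiplication by $dw_i,d\bar w_i$, and let $\iota_i,\bar\iota_i$ be their adjoints. Write $\partial_i=\partial/\partial w_i$, $\db_i=\partial/\partial\bar w_i$, and
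\[
\delta_i=\partial_i-(\partial_i\varphi)=-\db_i^{\,*},\qquad
T_i=\sum_b(\partial_i\Phi_b)\,y_b,\qquad
T_i^*=\sum_b\overline{\partial_i\Phi_b}\ \frac{\partial}{\partial y_b}.
\]
The operators of interest are
\begin{equation}
A=\sum_i\big(\bar\eps_i\db_i+\eps_iT_i\big),\qquad
B=\sum_i\big(\eps_i\delta_i+\bar\eps_iT_i^*\big),\qquad D=A+B .
\end{equation}
They raise the degree by one. The operator $A$ preserves the level, and $B$ lowers it by one. For operators, brackets and braces denote $PQ-QP$ and $PQ+QP$. We set $\Delta=\{A,A^*\}$, which preserves both degree and level.

\begin{lemma}\label{lem:kahler}
We have $A^2=B^2=D^2=0$, $\{B,B^*\}=\Delta$ and $\{D,D^*\}=2\Delta$.
\end{lemma}

\begin{proof}
As the $\Phi_b$ are holomorphic, the $2d$ operators $\db_i,T_i$ commute with each other, and so do their adjoints. Hence $A^2=B^2=0$. Next,
\[
\{A,B\}=\sum_{i,j}\Big(\bar\eps_j\eps_i[\db_j,\delta_i]+\eps_i\bar\eps_j[T_i,T_j^*]
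+\bar\eps_i\bar\eps_j[\db_i,T_j^*]+\eps_i\eps_j[T_i,\delta_j]\Big).
\]
The first two commutators both equal $-\sum_b\partial_i\Phi_b\,\overline{\partial_j\Phi_b}$, so their contributions cancel. The last two are symmetric in $i,j$, so their contributions vanish. Thus $\{A,B\}=0$ and $D^2=0$.

Now let $\Lambda=\sum_i\bar\iota_i\iota_i$. From $[\Lambda,\eps_i]=\bar\iota_i$ and $[\Lambda,\bar\eps_i]=-\iota_i$ we get
\[
[\Lambda,A]=\sum_i\big(-\iota_i\db_i+\bar\iota_iT_i\big)=B^*,
\qquad
[\Lambda,B]=\sum_i\big(\bar\iota_i\delta_i-\iota_iT_i^*\big)=-A^* .
\]
Commuting $\Lambda$ with the identities $A^2=0$, $B^2=0$ and $\{A,B\}=0$ gives $\{A,B^*\}=0$, $\{B,A^*\}=0$ and $\{B,B^*\}=\{A,A^*\}$.
\end{proof}

Fix a smooth compactly supported $\chi:\C^d\to[0,1]$ equal to $1$ near the origin, and let $\chi_R(w)=\chi(w/R)$. The commutator of $\chi_R$ with any of $A,B,A^*,B^*$ acts pointwise, with norm $O(1/R)$. The next lemma is the usual cutoff argument on a complete manifold \cite{Gaffney}.

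\begin{lemma}\label{lem:closed}
If $\psi$ has a single degree and level, $\|\psi\|<\infty$ and $\Delta\psi=0$, then $D\psi=0$.
\end{lemma}

\begin{proof}
On forms of a given level, $\Delta$ is a finite system with smooth coefficients and principal part $-\sum_i\partial_i\db_i$. By elliptic regularity, $\psi$ is smooth. Let $P$ be $A+A^*$ or $B+B^*$, so that $P^2=\Delta$. Then
\[
0=\langle P\psi,P(\chi_R^2\psi)\rangle=\|\chi_RP\psi\|^2+2\langle\chi_RP\psi,[P,\chi_R]\psi\rangle ,
\]
whence $\|\chi_RP\psi\|=O(\|\psi\|/R)$ and $P\psi=0$. Separating degrees gives $A\psi=B\psi=0$.
\end{proof}

Call a form $u$ \emph{tempered} if $\|(1+|w|^2)^{-s}u\|<\infty$ for some $s$. Tempered forms are stable under multiplication by functions of polynomial growth, and under $T_i$ and $T_i^*$. We write $\db=\sum_i\bar\eps_i\db_i$.

We also extend charges to forms. A vector $t\in\mathbb R^e$ acts on forms by pull-back under $w_i\mapsto e^{i\,t\cdot\ch(w_i)}w_i$, combined with the substitution $y_b\mapsto e^{-i\,t\cdot\ch(\Phi_b)}y_b$. This action is unitary and commutes with $\db$, $A$ and $B$, because $\varphi$ and $\sum_by_b\,d\Phi_b$ are invariant. A form has charge $\kappa$ if each $t$ multiplies it by $e^{i\,t\cdot\kappa}$. From now on, $dw=dw_1\wedge\dots\wedge dw_d$, and $\kappa$ is the charge of $h\,y_0^k\,dw$.

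\begin{lemma}\label{lem:dbar}
Let $v$ be a tempered form of degree $d$, level $\ell$ and charge $\kappa$, all of whose terms have $|J|=q\geq1$. If $\db v=0$, then $v=\db u$ for some $u$ of degree $d-1$, level $\ell$ and charge $\kappa$, with $|J|=q-1$, such that $u$ and its first derivatives are tempered.
\end{lemma}

\begin{proof}
We use H\"ormander's theorem \cite[Theorem 4.4.2]{Hormander}: if $\phi$ is plurisubharmonic on $\C^d$, then every $\db$-closed $(p,q)$-form in $L^2(e^{-\phi})$ with $q\geq1$ has a $\db$-primitive in $L^2((1+|w|^2)^{-2}e^{-\phi})$. The weights $\varphi_s=\varphi+s\log(1+|w|^2)$ are plurisubharmonic for $s\geq0$. Applying the theorem to the coefficient of each $y^l$, we solve $\db u=v$ in $L^2(e^{-\varphi_s})$ for some $s$, with $u$ of the required degree, level and value of $|J|$. Take the solution of minimal norm in that space. It is unique, and therefore has charge $\kappa$.

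By minimality, $u$ is orthogonal in $L^2(e^{-\varphi_s})$ to $\db$ of every test form, that is,
\[
\sum_i\bar\iota_i\,\partial_iu=\sum_i(\partial_i\varphi_s)\,\bar\iota_iu .
\]
Hence $P_0u$ is tempered, where $P_0=\db-\sum_i\bar\iota_i\partial_i$. The gradient of $\varphi$ has polynomial growth, so for large $s'$ both $\tilde u=e^{-\varphi_{s'}/2}u$ and $P_0\tilde u$ are square integrable for Lebesgue measure. The operator $P_0$ has constant coefficients, and its symbol is a Hermitian matrix with square $|\xi|^2/4$. By Plancherel's theorem, the first derivatives of $\tilde u$ are square integrable. Those of $u$ are therefore tempered.
\end{proof}

The hypothesis on charges is used only in the following lemma.

\begin{lemma}\label{lem:exact}
Let $\psi$ be a tempered form of degree $d$ and charge $\kappa$, all of whose terms have level less than $k$. If $D\psi=0$, then $\psi=Du$ for some tempered $u$.
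\end{lemma}

\begin{proof}
Let $\psi^{\ell,q}$ be the part of $\psi$ with level $\ell$ and $|J|=q$. If $\psi\neq0$, take the largest pair $(\ell,q)$, in lexicographic order, for which it is nonzero. By maximality, the $(\ell,q+1)$ part of $D\psi$ is $\db\psi^{\ell,q}$, which therefore vanishes.

Suppose that $q=0$. Then $\psi^{\ell,0}=\sum_{|l|=\ell}\psi_l(w)\,y^l\,dw$ with $\psi_l$ entire. Any term $w^\nu y^l\,dw$ of its Taylor expansion has charge $\kappa$, which is the equality on the left of \eqref{eq:H}. This forces $\ell\geq k$, a contradiction.

So $q\geq1$, and Lemma \ref{lem:dbar} gives $u$ with $\db u=\psi^{\ell,q}$ and $Du$ tempered. The other terms of $Du$ have index $(\ell,q-1)$ or level $\ell-1$. Thus $\psi-Du$ satisfies the hypotheses of the lemma with a smaller leading pair. After finitely many steps we reach zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
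Consider the two forms
\[
\eta=h\,(y_0-\bar\Phi_0)^k\,dw,\qquad \eta'=h\,(y_0+\bar\Phi_0)^k\,dw .
\]
They have degree $d$, charge $\kappa$ and finite norm, and
\begin{equation}\label{eq:pairing}
\langle\eta,\eta'\rangle=\int|h|^2\sum_{\ell=0}^k\binom k\ell^2\ell!\,\big(-|\Phi_0|^2\big)^{k-\ell}\,e^{-\varphi}
=k!\int|h|^2L_k\big(|\Phi_0|^2\big)\,e^{-\varphi}.
\end{equation}
The derivation $T_i^*\pm\db_i$ annihilates $h$ and $y_0\mp\bar\Phi_0$. Since $\eps_i\,dw=\bar\iota_i\,dw=0$, it follows that
\[
D\eta=\sum_i\bar\eps_i(T_i^*+\db_i)\eta=0,
\qquad
D^*\eta'=\sum_i\iota_i(T_i^*-\db_i)\eta'=0 .
\]

Let $\eta_\ell$ be the part of $\eta$ of level $\ell$, for $0\leq\ell\leq k$. In the Hilbert space of forms of degree $d$ and level $\ell$, let $\psi_\ell$ be the projection of $\eta_\ell$ onto the orthogonal complement of the image of test forms by $\Delta$. This projection commutes with the action of $\mathbb R^e$, so $\psi_\ell$ has charge $\kappa$. Moreover $\Delta\psi_\ell=0$, so $D\psi_\ell=0$ by Lemma \ref{lem:closed}. Put $\psi=\sum_\ell\psi_\ell$.

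By construction, $\eta-\psi$ is a limit of forms $\Delta u=\frac12(DD^*u+D^*Du)$ with $u$ a test form. The images of test forms by $D$ and by $D^*$ are orthogonal, because $D^2=0$. Hence $\eta-\psi=v+v'$, with $v$ and $v'$ in their respective closures. As $D(\eta-\psi)=0$, the form $\eta-\psi$ is orthogonal to $v'$, and so $v'=0$. As $D^*\eta'=0$, the form $\eta'$ is orthogonal to $v$. Therefore
\[
\langle\eta,\eta'\rangle=\sum_{\ell=0}^k\langle\psi_\ell,\eta'\rangle .
\]

For $\ell<k$, Lemma \ref{lem:exact} gives $\psi_\ell=Du$ with $u$ tempered. The coefficients of $\eta'$ are polynomials in $w$ and $\bar w$, so $|u|\,|\eta'|\,e^{-\varphi}$ is integrable, and
\[
\langle\psi_\ell,\eta'\rangle=\lim_{R\to\infty}\langle Du,\chi_R\eta'\rangle
=\lim_{R\to\infty}\langle u,[D^*,\chi_R]\eta'\rangle=0 .
\]
Finally, $\eta$ and $\eta'$ have the same part of level $k$. We obtain
\[
\langle\eta,\eta'\rangle=\langle\psi_k,\eta_k\rangle=\|\psi_k\|^2\geq0,
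\]
and \eqref{eq:pairing} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:weighted}: weighted homogeneous polynomials}

We must show that the characteristic function of $f(Z)$ is completely monotone in $|\xi|^2$. To reach its $j$-th derivative, we apply Proposition \ref{prop:key} with $j$ auxiliary variables.

\begin{proof}[Proof of Theorem \ref{thm:weighted}]
By homogeneity, $\sum_b|\Psi_b(z)|^2$ grows at least like a positive power of $|z|$, so $Z$ is well defined and has moments of all orders. The map $z_i\mapsto e^{i\omega_it}z_i$ preserves its law and multiplies $f$ by $e^{imt}$. Thus $f(Z)$ is rotation invariant. Put $Q=|f(Z)|^2$ and
\[
\JJ(u)=J_0(2\sqrt u)=\sum_{l\geq0}\frac{(-u)^l}{(l!)^2},\qquad F(x)=\E\big(\JJ(xQ)\big).
\]
Averaging over the argument of $f(Z)$ gives $\E(e^{2i\Re(\bar\xi f(Z))})=F(|\xi|^2)$. By \eqref{eq:charfun} and Bernstein's theorem, it is enough to prove that $(-1)^jF^{(j)}(x)\geq0$ for all $j\geq0$ and $x>0$.

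Integration term by term gives
\begin{equation}\label{eq:derivative}
\int_{[0,1]^j}\JJ(t_1\cdots t_j\,u)\prod_{i=1}^jt_i^{i-1}dt_i
=\sum_{l\geq0}\frac{(-u)^l}{l!\,(l+j)!}=(-1)^j\JJ^{(j)}(u).
\end{equation}
In particular all derivatives of $\JJ$ are bounded on $[0,\infty)$, and $F^{(j)}(x)=\E(Q^j\JJ^{(j)}(xQ))$.

Fix integers $j,k\geq0$ and $M\geq1$, and a real $x>0$. We work on $\C^{n+j}$, with coordinates $w=(z,g_1,\dots,g_j)$. The charge of a monomial, in $\mathbb Z^{1+j}$, records its weighted degree in $z$ and its degree in each $g_i$. We take
\[
h=p\,f^j\prod_{i=1}^jg_i^{\,i-1},\qquad \Phi_0=\sqrt x\ g_1\cdots g_j\,f ,
\]
and let the remaining $\Phi_b$ be $g_1^M,\dots,g_j^M$ and $\Psi_1,\dots,\Psi_r$.

Let us check \eqref{eq:H}. Assume that the equality of charges holds. Denote by $l$ the multiplicity of $\Phi_0$ in its right-hand side, by $s_i$ that of $g_i^M$, and by $s$ the total multiplicity of the $\Psi_b$. Comparing degrees in $g_i$, and then in $z$, we find
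\[
k\leq i-1+l+Ms_i,\qquad km\leq\deg p+(j+l+s)m .
\]
The first inequality shows that $s_i\geq1$ whenever $i\leq k-l$. Since $\deg p<m$, the second shows that $k\leq j+l+s$. If $k-l\leq j$, then already $l+\sum_is_i\geq k$. Otherwise all $s_i$ are positive, and $l+\sum_is_i+s\geq l+j+s\geq k$. So \eqref{eq:H} holds.

In the variables $t_i=|g_i|^2$, and with $\mathcal L_k(u)=e^{-u}L_k(u)$, inequality \eqref{eq:key} reads
\[
\E\left(Q^j\int_{[0,\infty)^j}\mathcal L_k(x\,t_1\cdots t_j\,Q)\prod_{i=1}^jt_i^{i-1}e^{-t_i^M}dt_i\right)\geq0 .
\]
For $u\geq0$, it is classical that $|\mathcal L_k(u)|\leq1$ and that $\mathcal L_k(u/k)\to\JJ(u)$ as $k\to\infty$ \cite[(7.21.3) and Theorem 8.1.3]{Szego}. We first let $M\to\infty$, which replaces $e^{-t_i^M}$ by the indicator of $[0,1]$. We then replace $x$ by $x/k$ and let $k\to\infty$. Both limits are justified by dominated convergence. In view of \eqref{eq:derivative}, the outcome is $(-1)^jF^{(j)}(x)\geq0$.
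\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: homogeneous polynomials}

From now on, $a=(n-1)/m$. The sharp parameter comes from giving $p$ and the $\Psi_b$ the largest degrees that Theorem \ref{thm:weighted} allows.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take all $\omega_i=1$. By the multinomial formula, $|z|^{2m}=\sum_b|\Psi_b|^2$, where the $\Psi_b$ are multiples of the monomials of degree $m$. In the same way, $|z|^{2m-2}$ is a sum of terms $|p|^2$ with $\deg p=m-1$. Let $Z'$ have density proportional to $|z|^{2m-2}e^{-|z|^{2m}}$. Its law is a convex combination of laws covered by Theorem \ref{thm:weighted}, so $f(Z')\disteq\sqrt Y\,\NN$ for some $Y\geq0$.

The direction of $Z'$ is uniform and independent of $|Z'|^{2m}\disteq\gamma_{1+a}$. Hence
\[
\gamma_{1+a}\,|f(U)|^2\disteq\gamma_1\,Y\disteq\gamma_{1+a}\,\beta_{1,a}\,Y ,
\]
and \eqref{eq:sphere} follows from Fact \ref{fact:cancel}. Since $\beta_{1,a}$ has essential supremum $1$, the essential supremum of $Y$ is $\|f\|_\infty^2$.

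Finally, $f(Z)$ is rotation invariant, and by \eqref{eq:betagamma},
\[
|f(Z)|^2\disteq\gamma_n^{\,m}\,|f(U)|^2\disteq m^m\Big(\prod_{i=0}^{m-2}\gamma_{(n+i)/m}\Big)\,\gamma_{1+a}\,|f(U)|^2 .
\]
Together with Fact \ref{fact:cancel}, this shows that \eqref{eq:gauss} and \eqref{eq:sphere} are equivalent.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}: optimality and equality cases}

\begin{proof}[Proof of (i)]
If $n=1$ or $m=1$, take $f=z_1^m$, for which $|f(U)|^2\disteq\beta_{1,a}$. An identity $\beta_{1,a}\disteq\beta_{1,b}Y$ forces $Y\leq1$, and then $b\leq a$ by comparing means.

Let $n,m\geq2$ and $f_\epsilon=\sqrt\epsilon\,z_1^m+z_2^m+\dots+z_n^m$ with $\epsilon>0$. By \eqref{eq:betagamma}, $f_\epsilon(Z)$ is a Gaussian mixture with variance $S_\epsilon=\epsilon V_1+V_2+\dots+V_n$, where the $V_i$ are independent copies of $m^m\gamma_{1/m}\cdots\gamma_{(m-1)/m}$. We have $\E(V_1^s)=\Gamma(1+ms)/\Gamma(1+s)$ for $\Re s>-1/m$. Write $V_1=\gamma_{1/m}V'$ and $L(x)=\E(e^{-xV_1})$. As $x\to\infty$,
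\[
x^{1/m}L(x)=\E\big((x^{-1}+V')^{-1/m}\big)
\]
increases to a finite limit $c>0$. For $s$ in the strip $-a-1/m<\Re s<-a$, dominated convergence gives
\begin{align*}
\epsilon^{-s-a}\,\E(S_\epsilon^s)
&=\frac1{\Gamma(-s)}\int_0^\infty x^{-s-a-1}L(x)\Big((x/\epsilon)^{1/m}L(x/\epsilon)\Big)^{n-1}dx\\
&\xrightarrow[\epsilon\to0]{}\ c^{n-1}\,\frac{\Gamma(-s-a)\,\Gamma(n+ms)}{\Gamma(-s)\,\Gamma(1+a+s)} .
\end{align*}

Suppose that $|f_\epsilon(U)|^2\disteq\beta_{1,b}Y_\epsilon$ for every $\epsilon$. Multiplying by $\gamma_n^{\,m}\gamma_{1+b}$ and cancelling a factor $\gamma_1$, we get $\gamma_n^{\,m}Y_\epsilon\disteq\gamma_{1+b}S_\epsilon$. So, in the same strip, $\epsilon^{-s-a}\E(Y_\epsilon^s)$ converges to a positive constant times
\[
H(s)=\frac{\Gamma(1+b+s)\,\Gamma(-s-a)}{\Gamma(1+a+s)\,\Gamma(-s)} .
\]
Fix a real $s_0$ in the strip. By L\'evy's continuity theorem, $t\mapsto H(s_0+it)/H(s_0)$ is a characteristic function. Now $H$ is holomorphic for $-1-b<\Re s<-a$. A characteristic function that extends holomorphically to a strip around the real axis is given there by its convergent Fourier integral \cite[Section 7.1]{Lukacs}. Thus $H>0$ on $(-1-b,-a)$. But $b>a$ and $H(-1-a)=0$, a contradiction.
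\end{proof}

\begin{proof}[Proof of (ii)]
Write $|\nabla f|^2=\sum_i|\partial_if|^2$. Orthogonality of monomials gives $\E|\nabla f(Z)|^2=m\,\E|f(Z)|^2$. Passing to the sphere and using \eqref{eq:sphere},
\begin{equation}\label{eq:gradient}
\E|\nabla f(U)|^2=m(n+m-1)\,\E|f(U)|^2=m^2\,\E(Y).
\end{equation}
Suppose that $Y$ is constant, hence equal to $\|f\|_\infty^2$. By Banach's theorem \cite{Banach}, a symmetric multilinear form on a Hilbert space has the same norm as the associated polynomial, so $|\nabla f|\leq m\|f\|_\infty$ on the unit sphere. By \eqref{eq:gradient}, equality holds everywhere on the sphere. Homogeneity and polarization give
\[
\sum_i\partial_if(z)\,\overline{\partial_if(z')}=m^2\,Y\,\langle z,z'\rangle^{m-1}.
\]
The $n$ partial derivatives of $f$ therefore span all homogeneous polynomials of degree $m-1$, which requires $n=1$ or $m\leq2$. If $f=z^t\Sigma z$ with $\Sigma$ symmetric, the identity reads $\Sigma^*\Sigma=Y\,\mathrm{Id}$.

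Conversely, in the listed cases $|\nabla f|$ is constant on the sphere, and is at least $m|f|$ there by Euler's identity. Then \eqref{eq:gradient} gives $\E(Y)\geq\|f\|_\infty^2$, so $Y$ is constant.
\end{proof}

\section{Random matrices}\label{sec:rm}

We return to permutations through the following correspondence, whose short proof we include.

\begin{lemma}[Dubach \cite{Dubach}]\label{lem:wick}
For any $\pi\in\Sym_M$, we have $\E|p_\pi(G)|^2=\sum_{\sigma\in\Sym_M}N^{\cyc([\sigma,\pi])}$. In particular,
\begin{equation}\label{eq:wick}
\E|p_\tau(G)|^{2K}=K!\ \mu_K(\tau,N).
\end{equation}
\end{lemma}

\begin{proof}
We have $p_\pi(G)=\sum_{\mathbf i}\prod_kG_{\mathbf i(k),\mathbf i(\pi(k))}$, where $\mathbf i$ runs over maps $\{1,\dots,M\}\to\{1,\dots,N\}$. By Wick's formula, $\E|p_\pi(G)|^2$ counts the triples $(\sigma,\mathbf i,\mathbf j)$ with $\mathbf i=\mathbf j\circ\sigma$ and $\mathbf i\circ\pi=\mathbf j\circ\pi\circ\sigma$. For a given $\sigma$, this amounts to choosing $\mathbf j$ constant on the cycles of $[\sigma,\pi]$. For \eqref{eq:wick}, take $\pi=\tau^{\oplus K}$.
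\end{proof}

For a single cycle, we also need the block decomposition of powers of eigenvalues.

\begin{theorem}[Dubach {\cite[Theorem 2.12]{DubachPowers}}]\label{thm:blocks}
The $m$-th powers of the eigenvalues of $G$ are distributed as the union of independent blocks indexed by $1\leq k\leq\min(m,N)$. Block $k$ has $n_k$ points, with joint density proportional to
\begin{equation}\label{eq:block}
\prod_{i<j}|u_i-u_j|^2\ \prod_i|u_i|^{2(k-m)/m}\,e^{-|u_i|^{2/m}} .
\end{equation}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:copies}: many copies of one permutation}

\begin{proof}[Proof of Theorem \ref{thm:copies}]
We apply Theorem \ref{thm:main} to $f=p_\tau$, which is homogeneous of degree $m$ in $n=N^2$ variables. This gives $Y$ and $V$ such that $p_\tau(G)\disteq\sqrt V\,\NN$. As $\E|\NN|^{2K}=K!$, formula \eqref{eq:wick} yields $\mu_K(\tau,N)=\E(V^K)$.

If $\tr(XX^*)=1$, the eigenvalues of $X$ satisfy $\sum_i|\lambda_i|^2\leq1$. Hence $|\tr X|^2\leq N$, and $|\tr X^C|\leq1$ for $C\geq2$. It follows that $Y\leq N^{\mathrm{fix}(\tau)}$.

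Finally, $|p_\tau(G)|^2\disteq\gamma_n^{\,m}\beta_{1,a}Y$, and
\[
\E(\beta_{1,a}^K)=\binom{K+a}{K}^{-1},\qquad
\E(\gamma_n^{Km})=n(n+1)\cdots(n+Km-1)=\sum_{\sigma\in\Sym_{Km}}n^{\cyc(\sigma)} .
\]
Combined with Lemma \ref{lem:wick}, these give \eqref{eq:Ymoments}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cycles}: product of many $m$-cycles}

For a partition $\lambda$ of $K$ with at most $n$ parts, let $s_\lambda$ be the Schur polynomial, $d_\lambda$ the number of standard tableaux, and
\[
[c]_\lambda=\prod_{i=1}^n\frac{\Gamma(c-i+1+\lambda_i)}{\Gamma(c-i+1)} .
\]
Schur polynomials of a matrix are evaluated at its eigenvalues. We use three classical identities:
\begin{equation}\label{eq:schur}
(\tr X)^K=\sum_\lambda d_\lambda\,s_\lambda(X),\qquad
d_\lambda\,[n]_\lambda=K!\,s_\lambda(I_n),\qquad
\E\big(s_\lambda(WX)\big)=[c]_\lambda\,s_\lambda(X).
\end{equation}
In the last one, $W$ is an $n\times n$ complex Wishart matrix of real parameter $c>n-1$, and $X$ is a fixed positive definite matrix \cite[Chapter XI]{FK}.

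\begin{proof}[Proof of Theorem \ref{thm:cycles}]
Fix $k$, write $n=n_k$, and let $S_k$ be the sum of the points of block $k$ in Theorem \ref{thm:blocks}. Put $c_j=n-1+(k+j)/m$. For the radial weight in \eqref{eq:block}, the monomials $u^l$ are orthogonal, with squared norms $\pi m\,\Gamma(k+ml)$. By the bialternant formula and Andr\'eief's identity, the $s_\lambda(u)$ are therefore orthogonal, and
\[
\E|s_\lambda(u)|^2=\prod_{i=1}^n\frac{\Gamma\big(k+m(\lambda_i+n-i)\big)}{\Gamma\big(k+m(n-i)\big)}
=m^{mK}\prod_{j=0}^{m-1}[c_j]_\lambda .
\]
All the $c_j$ exceed $n-1$, and $c_{m-k}=n$. The first two identities in \eqref{eq:schur} give
\[
\E|S_k|^{2K}=\sum_\lambda d_\lambda^2\ \E|s_\lambda(u)|^2
=K!\,m^{mK}\sum_\lambda d_\lambda\,s_\lambda(I_n)\prod_{j\neq m-k}[c_j]_\lambda .
\]
Since $s_\lambda(W^{1/2}XW^{1/2})=s_\lambda(WX)$, the third identity, applied to one factor of $X_k$ at a time, gives $\E(s_\lambda(X_kX_k^*))=s_\lambda(I_n)\prod_{j\neq m-k}[c_j]_\lambda$. Hence
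\[
|S_k|^2\qquad\text{and}\qquad m^m\,\gamma_1\tr(X_kX_k^*)
\]
have the same moments.

Both variables are of the type considered in Fact \ref{fact:moments}. Indeed, \eqref{eq:block} is a homogeneous function times $e^{-\rho}$, where $\rho=\sum_i|u_i|^{2/m}$. So $\rho$ is a gamma variable independent of the bounded variable $|S_k|^2/\rho^m$, and $\rho^m$ factors by \eqref{eq:betagamma}. Likewise, each of the $m-1$ variables $\tr W_{k,j}$ is a gamma variable independent of the bounded matrix $W_{k,j}/\tr W_{k,j}$.

The two variables therefore have the same law. As $S_k$ is rotation invariant, it is a Gaussian mixture with variance $m^m\tr(X_kX_k^*)$. The blocks are independent and $\tr(G^m)\disteq\sum_kS_k$, so the variances add up, by \eqref{eq:charfun}. The formula for $\mu_K$ then follows from \eqref{eq:wick}.
\end{proof}

For $m=2$, we have $n_1=\lceil N/2\rceil$ and $n_2=\lfloor N/2\rfloor$. The variables $\tr(X_kX_k^*)$ are then gamma variables with parameters $n_1(n_1-\frac12)$ and $n_2(n_2+\frac12)$, whose sum is $N^2/2$. We recover $V=4\gamma_{N^2/2}$, as in Theorem \ref{thm:model}.

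\end{document}
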